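# Domain Adaptation with Multiple Sources for All Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to combine $k$ hypotheses, each accurate on its own source distribution, into one that is accurate on every mixture of the sources. Mansour, Mohri and Rostamizadeh proved that a good combination exists once the target function and the loss are fixed. For losses obeying the triangle inequality, they removed the dependence on the target function at the price of a factor $3$. We remove the dependence on both. Our main result gives a single combining rule, built without labels, that works for every mixture, every target function and every convex loss of the prediction error. If the source errors are dominated by a random variable $Z$ in the increasing convex order, then the error of the rule is dominated by $(1+e)Z$, and the constant $1+e$ is optimal. The same rule has factor $e<3$ for the absolute loss. We also give one hypothesis that is within a constant factor of the worst source error in all $L_p$ norms at once. Finally, for the absolute loss alone and a known error level, we show that the best factor is exactly $2-1/k$.

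## 1 Introduction

A predictor is often deployed on a population other than the one it was trained on, and judged by a criterion that its designer did not choose. One user cares about the average error, another about the squared error, and a third only about large deviations.

We consider this situation in the model of *multiple source adaptation* of Mansour, Mohri and Rostamizadeh [10]. The learner receives $k$ input distributions $D_i$ and a hypothesis $h_i$ for each, with loss at most $\epsilon$ on $D_i$. It must return a hypothesis that does well on an unknown mixture $D_\lambda$ of the $D_i$. The main theorem of [10] states that a distribution weighted average of the $h_i$ has loss at most $\epsilon+\delta$ on every mixture, for any $\delta>0$. The weights depend on the loss and on the target function. For a rule that serves all target functions consistent with the input, [10] obtains $3\epsilon+\delta$ under the triangle inequality, and leaves open whether $\epsilon+o(\epsilon)$ is possible.

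Later work treats targets outside the set of mixtures [11], stochastic labels and an algorithm for the weights [8], and the use of a domain classifier in place of densities [3]. Dann et al. [4] learn a routing rule from source data. Zemer, Mansour and Fine [12] give a convex program that needs no source samples, with a guarantee that includes an instance-dependent additive term. In each case the loss is fixed before the rule is chosen. Omnipredictors [7] do serve many losses, but they are trained on labels and are post-processed separately for each loss. All-norm load balancing [1] is related in spirit, although it varies the norm taken across machines, which here correspond to sources. We know of no earlier guarantee in this model that is independent of $k$ and uniform over losses.

Our main result (Theorem 4) is such a guarantee. Let $\mathcal L_t$ denote the expected $t$-insensitive loss $(|y-y'|-t)_+$, and let $\epsilon_t(f)=\max_i\mathcal L_t(D_i,h_i,f)$. There is one hypothesis $h$, depending only on the $D_i$ and $h_i$, such that for *all* $f$, $\lambda$ and $t\ge0$,

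$$\mathcal L_0(D_\lambda,h,f)\le e\,\epsilon_0(f),\qquad \mathcal L_{3t}(D_\lambda,h,f)\le(1+e)\,\epsilon_t(f).$$

The insensitive losses generate all convex losses, so this gives the domination statement of the abstract. Neither $3$ nor $1+e$ can be lowered, even if the other is replaced by an arbitrarily large constant. For a fixed target function, the rule of [10] can be clipped around $h$. It then keeps absolute loss arbitrarily close to $\epsilon$ and gains a guarantee for every $t$.

The proof merges the solutions for different $t$ by a strategy for *online bidding*. Using bidding to serve all values of a parameter at once is an idea we take from Chrobak et al. [2]. Continuous descriptions of bidding strategies appear in [5], and their analysis by delay equations in [9]. The merging step intersects intervals, as in the adaptive estimators of [6].

Section 2 gives the set-up. Section 3 determines the best factor for the absolute loss, which settles the question left open in [10]. Section 4 shows that the strongest form of uniformity over losses costs a factor $\Theta(k)$. Section 5 proves the main result and its optimality. Section 6 treats ordered families of losses, such as the $L_p$ losses.

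## 2 Problem Set-Up

The input space $\mathcal X$ is finite. A *problem* consists of distributions $D_1,\dots,D_k$ on $\mathcal X$ and hypotheses $h_1,\dots,h_k\colon\mathcal X\to\mathbb R$. Source $i$ is *active* at $x$ if $D_i(x)>0$, and we discard points with no active source. For $\lambda$ in the simplex $\Delta$, let $D_\lambda=\sum_i\lambda_iD_i$.

A *loss* is a convex non-decreasing function $\varphi\colon[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. For a target function $f\colon\mathcal X\to\mathbb R$, define

$$\mathcal L_\varphi(D,h,f)=\sum_xD(x)\,\varphi(|h(x)-f(x)|),\qquad \epsilon_\varphi(f)=\max_i\mathcal L_\varphi(D_i,h_i,f).$$

For $\varphi(a)=(a-t)_+$ we write $\mathcal L_t$ and $\epsilon_t$, so that $t=0$ gives the absolute loss. Since $\mathcal L_\varphi$ is linear in $D$, a bound for every $D_i$ is a bound for every $D_\lambda$.

The *distribution weighted rules* of [10] are

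$$h_z^\eta(x)=\sum_i\frac{z_iD_i(x)+\eta U(x)/k}{D_z(x)+\eta U(x)}\,h_i(x),$$

where $z\in\Delta$, $U$ is uniform, and $\eta\ge0$ is such that the denominators are positive. Theorem 7 of [10] gives, for each $\varphi$, $f$ and $\delta>0$, such a rule with $\mathcal L_\varphi(D_\lambda,h_z^\eta,f)\le\epsilon_\varphi(f)+\delta$ for all $\lambda$.

The bound $3\epsilon+\delta$ of [10] is stated for symmetric convex functions $L(y,y')$ obeying the triangle inequality. If $L(y,y)=0$, these are just the multiples of the absolute loss. Indeed, for $a<b<c$, convexity gives $L(a,b)\le\frac{b-a}{c-a}L(a,c)$ and $L(b,c)\le\frac{c-b}{c-a}L(a,c)$, and the triangle inequality forces equality in both.

We will use a wider class of rules. Given strictly convex losses $\Phi_1,\dots,\Phi_k$, the *distribution weighted M-estimator* is

$$h_\Phi(x)=\operatorname*{argmin}_{y\in\mathbb R}\ \sum_iD_i(x)\,\Phi_i(|y-h_i(x)|).$$

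The choice $\Phi_i(a)=z_ia^2$ gives back $h_z^0$.

**Conventions for examples.** We specify unnormalized masses. To obtain distributions, multiply all masses by one small factor and put the remainder on a new point where $f$ and all $h_i$ vanish. This preserves our lower bounds on ratios of losses. Unspecified masses and predictions are $0$. The *private point* of source $i$ has mass $1$ under $D_i$ only, and all source hypotheses vanish there. Given $h$, a *spike of size $a$ at $i$* means that $f=\pm a$ on this point, with the sign chosen so that $|h-f|\ge a$, and that $f=0$ on the other private points.

## 3 Known Loss Function

In this section the loss is the absolute loss and $\epsilon$ is given. The set $\mathcal F=\{f:\epsilon_0(f)\le\epsilon\}$ of consistent target functions is assumed to be non-empty. We first show that distribution weighted rules cannot improve on the factor $3$.

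Let $m\ge3$, $k=m^3+1$ and $\epsilon=(m+1)/m^2$. Besides the private points, there is a point $(S,j)$ for every $m$-element set $S$ of sources and every $j\in S$. Source $i$ spreads mass $1$ uniformly over the points with $i\in S$. Let $h_l(S,j)=1$ if $l=j$ or $l\notin S$, and $h_l(S,j)=0$ otherwise.

The weights $w_l$ that a distribution weighted rule $h$ uses at $(S,j)$ depend only on $S$. With $w=\sum_{l\notin S}w_l$ we have $h(S,j)=w_j+w$. Hence, for $i\in S$,

$$\sum_{j\in S}|h(S,j)-h_i(S,j)|=2(1-w_i)+(m-3)w\ge2(1-w_i).$$

Averaging over $S$ and $i\in S$, we find a source $i$ for which these points contribute at least $2(m-1)/m^2$ to $\mathcal L_0(D_i,h,h_i)$.

Let $f(S,j)=h_i(S,j)$ if $i\in S$ and $f(S,j)=0$ otherwise, with a spike of size $\epsilon$ at $i$. On its support, a source $l\ne i$ errs only if $j=l$ or $i\in S$. These points have mass at most $\frac1m+\frac{m-1}{k-1}\le\epsilon$, so $f\in\mathcal F$. But $\mathcal L_0(D_i,h,f)\ge\epsilon+2(m-1)/m^2=(3-\frac4{m+1})\epsilon$. This proves the following.

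**Theorem 1.** *For every $C<3$ there are a problem and an $\epsilon>0$ such that each distribution weighted rule has absolute loss above $C\epsilon$ on some source, for some $f\in\mathcal F$.*

Outside this class, any member of $\mathcal F$ achieves $2\epsilon$, as is implicit in the proof of Lemma 4 of [10]. The exact answer is the following.

**Theorem 2.** *Every problem admits a hypothesis $h$ with $\mathcal L_0(D_\lambda,h,f)\le(2-1/k)\epsilon$ for all $\lambda\in\Delta$ and $f\in\mathcal F$. For every $k$, the factor $2-1/k$ is optimal.*

*Proof.* The set $\mathcal F$ is a polytope, and the loss is convex in $f$ and in $h$. Consider the game in which NATURE picks a source and a vertex of $\mathcal F$, while LEARNER picks $h$ in a cube containing $\mathcal F$ and the $h_i$. By the minimax theorem, it is enough to answer each mixed strategy of NATURE.

Let $z_i$ be the probability of source $i$. Let $f_i$ be the random target function conditioned on source $i$, or any member of $\mathcal F$ if $z_i=0$. Fix $x$ with $D_z(x)>0$ and omit it from the notation. Set $w_i=z_iD_i/D_z$, $a_{ji}=\mathrm E|h_j-f_i|$ and $c(y)=\sum_jw_j\mathrm E|y-f_j|$. LEARNER predicts the convex combination

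$$h=\frac1k\sum_i\big[(1-w_i)\,\mathrm Ef_i+w_ih_i\big].$$

The triangle inequality gives $c(\mathrm Ef_i)\le\sum_jw_j(a_{ji}+a_{jj})$. Also $\sum_iw_ic(h_i)=\sum_{i,j}w_iw_ja_{ji}$. By convexity of $c$,

$$k\,c(h)\le(k-1)\sum_jw_ja_{jj}+\sum_{i,j}w_ja_{ji}.$$

For all $i,j$ we have $\sum_xD_zw_ja_{ji}=z_j\mathrm E\,\mathcal L_0(D_j,h_j,f_i)\le z_j\epsilon$. Thus the expected loss $\sum_xD_z\,c(h)$ is at most $(2k-1)\epsilon/k$.

For the lower bound, take $\epsilon=1$ and give every source a private point. Each pair of sources shares one point, of mass $2/k$ for both, where one predicts $0$ and the other $1$. For any $h$, averaging gives a source $i$ whose shared points contribute at least $(k-1)/k$ to $\mathcal L_0(D_i,h,h_i)$. Let $f=h_i$ on these points and $f=1/2$ on the other shared points, with a spike of size $1$ at $i$. Every other source has loss $2/k+(k-2)/k=1$. So $f\in\mathcal F$, while $\mathcal L_0(D_i,h,f)\ge2-1/k$. $\square$

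## 4 Simple Rules for an Unknown Loss

Call $h$ *$C$-competitive for $\varphi$* if, for all $f$ and $\lambda$,

$$\sum_xD_\lambda(x)\,\varphi\big(|h(x)-f(x)|/C\big)\le\epsilon_\varphi(f).$$

For $\varphi(a)=a^p$, this says that $\|h-f\|_{L_p(D_\lambda)}\le C\max_i\|h_i-f\|_{L_p(D_i)}$.

The rule $h_z^0$ with uniform $z$ has loss at most $k\epsilon_\varphi(f)$ on every mixture [10, Theorem 3]. Since $\varphi(a/k)\le\varphi(a)/k$, it is $k$-competitive for all losses. No hypothesis does much better.

**Theorem 3.** *For $0<C<(k-1)/2$, there is a problem with $k$ sources in which no hypothesis is $C$-competitive for all losses.*

*Proof.* Number the pairs of sources by $l$, and let $d_l=n^{2l}$ with $n$ large. Pair $l$ shares a point $x_l$, of mass $d_l^{-2}$ for both sources, where they predict $0$ and $d_l$. Let $E_i$ be the set of pairs containing $i$. For any $h$, averaging gives a source $i$ with $\sum_{l\in E_i}|h(x_l)-h_i(x_l)|/d_l\ge(k-1)/2$.

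Let $f=h_i$ on the points of $i$ and $f=0$ elsewhere, and let $\varphi(a)=\sum_{l\in E_i}d_l(a-d_l/n)_+$. Then $\varphi(d_l)/d_l^2\le1_{l\in E_i}+k/n^2$. Each other source shares one point with $i$, so $\epsilon_\varphi(f)\le1+k^2/n^2$. On the other hand, $\sum_xD_i\,\varphi(|h-f|/C)\ge\frac{k-1}{2C}-\frac kn$, which is greater for large $n$. $\square$

A constant factor therefore requires either a common bound on the error distributions of the sources or a restriction on the family of losses. Sections 5 and 6 show that each is sufficient.

## 5 Existence of a Good Hypothesis for All Losses

We first construct a bidding strategy, then use it to build the combining rule, and finally show that the constants are optimal.

### 5.1 A bidding strategy

The classical randomized strategy for online bidding corresponds to the function $e^v$ [2]. We need a variant with a largest bid. The lemma belongs to the line of work in [2, 5, 9], and we include a proof for completeness.

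**Lemma 1.** *There is a non-decreasing $G\colon\mathbb R\to[0,1]$, continuous on $(-\infty,0]$ and equal to $1$ on $(0,\infty)$, such that $G(v)\le e^v$ and*

$$\int_{-\infty}^{v+1}G=e\,G(v)\quad\text{for all }v\le0,\qquad\int_{-\infty}^1G=e-1.$$

*Proof.* Let $G_0(v)=\min(e^v,1)$. Define $G_{n+1}(v)=\frac1e\int_{-\infty}^{v+1}G_n$ for $v\le0$, and $G_{n+1}(v)=1$ for $v>0$. Then $G_1\le G_0$. By induction, $0\le G_{n+1}\le G_n$ and every $G_n$ is non-decreasing. By dominated convergence the limit $G$ satisfies the first identity, which also gives continuity on $(-\infty,0]$.

Let $a(v)=e^{-v}\int_{-\infty}^vG$, which lies in $[0,1]$. For $v<0$ we have $a'(v)=a(v+1)-a(v)$. Hence $a(v)-\int_v^{v+1}a$ is constant on $(-\infty,0]$. Since $a$ is bounded, the integral of this expression over $[-V,0]$ stays bounded as $V\to\infty$. The constant is therefore $0$. At $v=0$ this gives

$$a(0)=\int_0^1e^{-u}(a(0)+u)\,du=(1-1/e)\,a(0)+1-2/e.$$

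Thus $a(0)=e-2$, and $\int_{-\infty}^1G=e-1$. $\square$

### 5.2 A single combining rule

Let $\Lambda(t)=\min_g\epsilon_t(g)$, the minimum being over all $g\colon\mathcal X\to\mathbb R$, and let $g_t$ be a minimizer. These depend only on the $D_i$ and $h_i$.

The number $\Lambda(t)$ is the value of a linear program whose right-hand side is affine in $t$. So $\Lambda$ is convex and piecewise linear, with finitely many pieces. It is also non-increasing and eventually zero. Fix a finite set $T\subset[0,\infty)$ containing $0$, such that $\Lambda$ is affine between consecutive points of $T$ and $\Lambda(\max T)=0$.

The central step merges all the $g_t$ into one function.

**Lemma 2.** *There is a hypothesis $h$ with*

$$\epsilon_0(h)\le(e-1)\Lambda(0)\qquad\text{and}\qquad\epsilon_{2t}(h)\le e\,\Lambda(t)\quad\text{for all }t\in T.\tag{1}$$

*Proof.* If $\Lambda(0)=0$, take $h=g_0$. Otherwise let $b(v)=\Lambda(0)G(v)$, and define the step function $\tau(v)=\min\{t\in T:\Lambda(t)\le b(v)\}$. Put

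$$r_i(x,v)=\big(|g_{\tau(v)}(x)-h_i(x)|-\tau(v)\big)_+,\qquad\text{so that}\qquad\sum_xD_i(x)\,r_i(x,v)\le b(v).$$

For $t\in T$, let $v_t=\inf\{v:b(v)\ge\Lambda(t)\}$. If $\Lambda(t)=0$, then $v_t=-\infty$. Otherwise $-\infty<v_t\le0$, and $b(v_t)\le\Lambda(t)$ by continuity. In both cases, $\tau(v)\le t$ for all $v>v_t$. For $i$ active at $x$, define

$$R_{t,i}(x)=2t+\int_{-\infty}^{v_t+1}r_i(x,v)\,dv.$$

By Lemma 1,

$$\sum_xD_i(x)\big(R_{t,i}(x)-2t\big)\le\int_{-\infty}^{v_t+1}b\ \le\ \min\{e\,\Lambda(t),\ (e-1)\Lambda(0)\}.\tag{2}$$

We claim that, for $i,j$ active at $x$ and $t\ge t'$ in $T$,

$$|h_i(x)-h_j(x)|\le R_{t,i}(x)+R_{t',j}(x).$$

If $\Lambda(t)=0$, then both $h_i(x)$ and $h_j(x)$ are within $t$ of $g_t(x)$, and the claim follows. Otherwise $-\infty<v_t\le v_{t'}$, so both integrals cover the unit interval $(v_t,v_t+1)$. On that interval,

$$r_i(x,v)+r_j(x,v)\ge|h_i(x)-h_j(x)|-2\tau(v)\ge|h_i(x)-h_j(x)|-2t.$$

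Integrating proves the claim.

At each $x$, the intervals with centers $h_i(x)$ and radii $R_{t,i}(x)$ therefore meet pairwise. Their smallest right endpoint lies in all of them, and we call it $h(x)$. Then $(|h(x)-h_i(x)|-2t)_+\le R_{t,i}(x)-2t$ for every active $i$, so (2) gives (1). $\square$

**Lemma 3.** *The hypothesis in Lemma 2 can be taken to be a distribution weighted M-estimator.*

*Proof.* Minimize $J(h)=\sum_i\sum_xD_i(x)(h(x)-h_i(x))^2$ subject to (1), and let $h^*$ be the minimizer. The constraints have the form $\mathcal L_{2t}(D_i,h,h_i)\le c_t$. Each left-hand side is a maximum of finitely many affine functions of $h$. This is thus a feasible convex quadratic program with affine constraints, and Lagrange multipliers exist.

Let $m_{i,t}\ge0$ be the sum of the multipliers of the affine pieces of constraint $(i,t)$. The function

$$J(h)+\sum_{i,t}m_{i,t}\big(\mathcal L_{2t}(D_i,h,h_i)-c_t\big)$$

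is at least the Lagrangian everywhere. By complementary slackness the two are equal at $h^*$, so $h^*$ minimizes this function. The minimization separates over $x$, and gives $h^*=h_\Phi$ with $\Phi_i(a)=a^2+\sum_{t\in T}m_{i,t}(a-2t)_+$. $\square$

The function $t\mapsto\epsilon_{2t}(h)$ is convex and non-increasing. By the choice of $T$, the second inequality in (1) therefore holds for all $t\ge0$. For any $f$ we have $\Lambda(t)\le\epsilon_t(f)$, and

$$(|h-f|-3t)_+\le(|h-h_i|-2t)_++(|h_i-f|-t)_+.$$

Taking expectations under $D_i$ yields our main result.

**Theorem 4.** *Every problem admits a distribution weighted M-estimator $h$, depending only on the $D_i$ and $h_i$, such that for every target function $f$, every $\lambda\in\Delta$ and every $t\ge0$,*

$$\mathcal L_0(D_\lambda,h,f)\le e\,\epsilon_0(f),\qquad\mathcal L_{3t}(D_\lambda,h,f)\le(1+e)\,\epsilon_t(f).$$

Say that a random variable $Z\ge0$ *dominates the source errors for $f$* if $\epsilon_t(f)\le\mathrm E(Z-t)_+$ for all $t\ge0$. This is the usual increasing convex order. It holds, for example, if $D_i(|h_i-f|>a)\le\Pr(Z>a)$ for all $i$ and $a$.

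**Corollary 1.** *Let $h$ be as in Theorem 4. For every $f$, every $Z$ dominating the source errors for $f$, every $\lambda$ and every loss $\varphi$,*

$$\sum_xD_\lambda(x)\,\varphi\Big(\frac{|h(x)-f(x)|}{1+e}\Big)\le\mathrm E\,\varphi(Z).$$

*Proof.* Since $1+e\ge3$, we have $(\frac a{1+e}-t)_+\le\frac{(a-3t)_+}{1+e}$. So Theorem 4 gives the claim for $\varphi(a)=(a-t)_+$. Every loss can be written as $\int(a-t)_+\,\mu(dt)$ for a non-negative measure $\mu$ on $[0,\infty)$, and integrating over $t$ completes the proof. $\square$

When the target function is fixed, we can also retain the factor $1$ of [10] for the absolute loss.

**Corollary 2.** *Let $h$ be as in Theorem 4. Fix $f$ with $\epsilon=\epsilon_0(f)>0$, and fix $\delta\in(0,1)$. There are a distribution weighted rule $g$ and a number $\rho$ such that $\tilde g$, the result of clipping $g$ to $[h-\rho,h+\rho]$, satisfies for all $\lambda$ and $t\ge0$*

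$$\mathcal L_0(D_\lambda,\tilde g,f)\le(1+5\delta)\epsilon,\qquad\mathcal L_{6t}(D_\lambda,\tilde g,f)\le(6/\delta)\,\epsilon_t(f).$$

*Proof.* By [10, Theorem 7], choose $g$ with absolute loss at most $(1+\delta)\epsilon$ on all mixtures. Choose $s$ with $\epsilon_s(f)=\delta\epsilon$, and let $\rho=3s$. Clipping is $1$-Lipschitz, so $|\tilde g-f|\le|g-f|+(|h-f|-3s)_+$. With Theorem 4 this gives the first bound.

For $t\ge s$, the second bound follows from $|\tilde g-f|\le|h-f|+3t$ and Theorem 4. For $t<s$, it follows from the first bound, because $\epsilon\le\epsilon_t(f)/\delta$. $\square$

### 5.3 Optimality of the constants

The following bounds apply to all hypotheses, of whatever form.

**Theorem 5.** *Let $c,C>0$.*

*(a) If every problem admits an $h$ with $\mathcal L_{ct}(D_i,h,f)\le C\epsilon_t(f)$ for all $i$, $f$ and $t\ge0$, then $c\ge3$ and $C\ge1+e$.*

*(b) If every problem admits an $h$ that is $C$-competitive for all losses $a^p$ with $1\le p\le2$, then $C\ge1+e$.*

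*(c) The constant $1+e$ in Corollary 1 cannot be lowered by any other choice of $h$.*

*Proof.* We first show that $c\ge3$ in (a). Take $n$ sources predicting $0$ and $n$ sources predicting $2$. Each pair of sources of different kinds shares one point, of mass $1/\sqrt n$ for the first kind and $1/n$ for the second.

For $f=0$ we have $\epsilon_0(f)=2$. The guarantee for the first kind then bounds the average of $|h|$ over the shared points by $2C/\sqrt n$. The same bound holds for the points of some source $i$ of the second kind. Now let $f=3$ on the points of $i$ and $f=1$ on the other shared points. Then $\epsilon_1(f)=2/\sqrt n$, while $\mathcal L_c(D_i,h,f)\ge3-c-2C/\sqrt n$. Letting $n\to\infty$ gives $c\ge3$.

One construction gives $C\ge1+e$ in both (a) and (b).

*The problem.* Fix $K\in(1,e)$. Choose $r>1$ such that

$$(r-1)\sum_{j\ge0}(K-r^j)_+\le1.\tag{3}$$

This is possible because, as $r\downarrow1$, the left-hand side tends to $\int_1^K\frac{K-v}v\,dv=K\ln K-K+1<1$.

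Fix a large $N$. There are $n$ sources at each *level* $1,\dots,N$, each with a private point. Asymptotic notation below refers to $n\to\infty$. Let

$$d_s=\exp(-n^{2s}),\qquad\beta_{su}=K(r-1)\,r^{s-u}.$$

Each pair of sources at levels $s<u$ shares one point, said to have *depth* $s$. There the level $s$ source predicts $0$ and has mass $\beta_{su}r^s/(nd_s)$. The level $u$ source predicts $d_s$ and has mass $\beta_{su}r^u/(nd_s)$. Write $d(x)=d_s$ for a point of depth $s$.

*A source far from $h$.* Given $h$, let $W_i=\sum_xD_i(x)\min\{d(x),|h(x)-h_i(x)|\}$, where the sum is over shared points. At each shared point the two minima add up to at least $d(x)$. Hence

$$\sum_i\frac{W_i}{r^{\operatorname{level}(i)}}\ge n\sum_{s<u}\beta_{su}=nK\sum_{s=1}^N(1-r^{s-N})\ge nNK_N,\qquad K_N=K\Big(1-\frac r{N(r-1)}\Big).$$

So some source $i$, at a level $q$, has $W_i\ge K_Nr^q$. All its shared points have depth at most $q$.

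*The losses.* Let $t=d_{q+1}$ and $p=1+n^{-2q-1}$. In (a), let $\omega(a)$ be $(a-t)_+$ or $(a-ct)_+$, recalling that $c\ge3$. In (b), let $\omega(a)=a^p$. In each case, uniformly over $\theta\in[0,1]$ and $s,q\le N$,

$$\omega(\theta d_s)/d_s=\theta\,1_{s\le q}+o(1),\qquad\omega(r^q)=r^q+o(1).\tag{4}$$

For the power loss this follows from $d_s^{\,p-1}=\exp(-n^{2s-2q-1})$. The sums $\sum_xD_j(x)d(x)$ over shared points are bounded independently of $n$. So, for errors of size at most $d(x)$, the $\omega$-loss on shared points equals the absolute loss on points of depth at most $q$, up to $o(1)$.

*The target function.* For $s\le q$, let $y_s=r^{s-q}$ and $\alpha_s=(Ky_s-1)_+/(Ky_s^2)$. Then $0\le\alpha_s\le K/4<1$. Set $f=(1-\alpha_s)d_s$ on points shared by levels $s\le q<u$, and $f(x)=d(x)$ on all other shared points.

Consider the absolute loss on points of depth at most $q$. For a source at level $s\le q$, it is at most

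$$\sum_{u=s+1}^\infty\beta_{su}r^s(1-\alpha_s1_{u>q})=Kr^s(1-\alpha_sy_s)=r^q\min\{Ky_s,1\}\le r^q.$$

For a source at level $u>q$, it is

$$\sum_{s\le q}\beta_{su}r^u\alpha_s=r^q(r-1)\sum_{s\le q}(K-r^{q-s})_+\le r^q,$$

by (3).

Now redefine $f$ to equal $h_i$ on the shared points of $i$, and add a spike of size $r^q$ at $i$. Any other source shares at most one point with $i$, so its loss changes by $O(1/n)$. By (4),

$$\epsilon_\omega(f)\le r^q+o(1),\qquad\mathcal L_\omega(D_i,h,f)\ge(1+K_N)\,r^q-o(1).$$

This gives $C\ge1+K_N-o(1)$ in (a), and $C^p\ge1+K_N-o(1)$ in (b), where $p\to1$. Letting $n\to\infty$, then $N\to\infty$, then $K\to e$ proves both parts.

For (c), the function $t\mapsto\epsilon_t(f)$ is convex, non-increasing, $1$-Lipschitz and eventually zero. It therefore equals $\mathrm E(Z-t)_+$, where $\Pr(Z>t)$ is minus its right derivative. Suppose that Corollary 1 held with a constant $C$. Applying it to this $Z$ and to $\varphi(a)=(a-t)_+$ would give $\mathcal L_{Ct}(D_i,h,f)\le C\epsilon_t(f)$. By (a), $C\ge1+e$. $\square$

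## 6 Arbitrary Chain of Losses

Corollary 1 compares $h$ with $\mathrm E\,\varphi(Z)$, which can exceed $\epsilon_\varphi(f)$. By Theorem 3, some such gap is unavoidable when all losses are allowed. We now show that $\epsilon_\varphi(f)$ itself can serve as the benchmark for any ordered family of losses.

A *chain* is a family of losses, positive on $(0,\infty)$, in which the ratio of any two members is monotone on $(0,\infty)$. The powers $a^p$ with $p\ge1$ form a chain, and so do the Huber losses. Let

$$\kappa=\frac{1+\ln4}{\ln(8/5)}<5.08.$$

The next lemma takes the place of the bidding strategy.

**Lemma 4.** *Let $\psi_1,\dots,\psi_n$ be positive functions on a finite non-empty set $S\subset(0,\infty)$, with $\psi_q/\psi_l$ non-decreasing for $l<q$. There are numbers $y_q(s)\ge0$ such that*

$$\sum_qy_q(s)\psi_q(s)=1\quad\text{for all }s\in S,\qquad\sum_q\max_{s\in S}y_q(s)\psi_l(s)\le\kappa\quad\text{for all }l.$$

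*Proof.* The first condition defines a compact convex set of vectors $y$, and the sums in the second condition are convex in $y$. By the minimax theorem, it suffices to bound their average under a given distribution $\mu$ of $l$.

Let $Q\colon[0,1]\to\{1,\dots,n\}$ be a non-decreasing map sending the uniform distribution to $\mu$. Put

$$N(s)=\sum_l\mu_l\psi_l(s),\qquad P_s(c)=\frac{\psi_{Q(c)}(s)}{N(s)},\qquad F_s(c)=\int_0^cP_s.$$

Let $\sigma=2\ln(8/5)$. Let $\gamma$ be the probability density equal to $1/(\sigma\max\{u,1-u\})$ on $[1/5,4/5]$ and to $0$ elsewhere. Define

$$y_q(s)=\frac1{N(s)}\int_{Q(c)=q}\gamma(F_s(c))\,dc.$$

Then $\sum_qy_q(s)\psi_q(s)=\int_0^1P_s(c)\gamma(F_s(c))\,dc=1$. The average to be bounded is at most

$$\int_0^1\!\!\int_0^1\max_sP_s(b)\,\gamma(F_s(c))\,db\,dc.\tag{5}$$

Fix $c\in(0,1)$ and write $u_s=F_s(c)$. For $\theta\in(0,1)$, let $S_\theta$ be the set of $s$ with $(1-u_s)/u_s\le\min\{4,1/\theta\}$. Then

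$$\sigma u_s\gamma(u_s)\le1_{u_s\ge1/5}\min\Big\{1,\frac{u_s}{1-u_s}\Big\}=\int_0^11_{s\in S_\theta}\,d\theta.$$

For $b>c$, the ratio $P_s(b)/u_s$ is non-decreasing in $s$, because its inverse is $\int_0^c\psi_{Q(c')}(s)/\psi_{Q(b)}(s)\,dc'$. Its maximum over $S_\theta$ is thus attained at the largest element $s^*$ of $S_\theta$, whatever $b$ is. The integral of this maximum over $b\in(c,1)$ is $(1-u_{s^*})/u_{s^*}\le\min\{4,1/\theta\}$. An empty $S_\theta$ contributes nothing. Therefore

$$\int_c^1\max_sP_s(b)\gamma(u_s)\,db\le\frac1\sigma\int_0^1\min\{4,1/\theta\}\,d\theta=\frac\kappa2.$$

The range $b<c$ is symmetric, with $1-u_s$ in place of $u_s$ and the order of $S$ reversed. Hence (5) is at most $\kappa$. $\square$

**Theorem 6.** *For every problem and every chain, one hypothesis is $(1+\kappa)$-competitive for all losses in the chain. In particular, there is an $h$ such that for all $f$, $\lambda$ and $1\le p\le\infty$,*

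$$\|h-f\|_{L_p(D_\lambda)}\le6.08\,\max_i\|h_i-f\|_{L_p(D_i)}.$$

*Proof.* If the active sources agree at every point, let $h$ be their common value. Otherwise, $\Lambda_\varphi=\min_g\epsilon_\varphi(g)$ is positive for every $\varphi$ in the chain. It suffices to find $h$ with

$$\sum_xD_i(x)\,\varphi\big(|h(x)-h_i(x)|/\kappa\big)\le\Lambda_\varphi\quad\text{for all }i\text{ and all }\varphi\text{ in the chain}.\tag{6}$$

Indeed, $\Lambda_\varphi\le\epsilon_\varphi(f)$, and $|h-f|/(1+\kappa)$ is at most the convex combination of $|h-h_i|/\kappa$ and $|h_i-f|$ with weights $\kappa/(1+\kappa)$ and $1/(1+\kappa)$. For each $\varphi$, (6) defines a compact set of hypotheses. We may thus assume that the chain is finite, and order it so that $\varphi_q/\varphi_l$ is non-decreasing for $l<q$.

Let $\psi_q=\varphi_q/\Lambda_{\varphi_q}$, and let $g_q$ attain $\Lambda_{\varphi_q}$. Apply Lemma 4 to the set $S$ of non-zero values of $|h_i(x)-h_j(x)|/2$. Put $M_{lq}=\max_sy_q(s)\psi_l(s)$. Each $\psi_l$ is an increasing bijection of $[0,\infty)$, so we can define $\rho_{l,i}(x)$ by

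$$\psi_l(\rho_{l,i}(x))=\frac1\kappa\sum_qM_{lq}\,\psi_q(|g_q(x)-h_i(x)|).$$

Since $\sum_qM_{lq}\le\kappa$, we have $\sum_xD_i(x)\psi_l(\rho_{l,i}(x))\le1$.

Fix $x$ and omit it from the notation. We claim that $|h_i-h_j|\le\kappa(\rho_{l,i}+\rho_{l',j})$ for all $i,j,l,l'$. Let $s=|h_i-h_j|/2$. The claim is clear if either $\rho$ is at least $s$, because $\kappa\ge2$. Otherwise $s\in S$, and convexity gives

$$\frac{\rho_{l,i}}s\ge\frac{\psi_l(\rho_{l,i})}{\psi_l(s)}\ge\frac1\kappa\sum_qy_q(s)\,\psi_q(|g_q-h_i|).$$

Add the same inequality for $(l',j)$, and use $\psi_q(|g_q-h_i|)+\psi_q(|g_q-h_j|)\ge2\psi_q(s)$. The result is $(\rho_{l,i}+\rho_{l',j})/s\ge2/\kappa$, as claimed.

The intervals with centers $h_i(x)$ and radii $\kappa\rho_{l,i}(x)$ therefore have a common point $h(x)$. This $h$ satisfies (6). The case $p=\infty$ follows by taking a limit. $\square$

## 7 Conclusion

In multiple source adaptation, the combining rule can be chosen before the mixture, the target function and the loss are known. Measured in the increasing convex order, the price is a factor $1+e$ for any number of sources, and no smaller constant is valid for all problems. For the absolute loss and a known error level, the price is exactly $2-1/k$.

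Two constants remain undetermined. The best factor for all $L_p$ norms at once lies between $1+e$ and $6.08$. We also do not know whether the factor $e$ for the absolute loss in Theorem 4 can be lowered while $1+e$ is kept for the other losses.
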